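# Existence Theorems for Infinite Horizon Optimal Control Problems with an Isoperimetric Constraint and without Lower Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider infinite horizon optimal control problems in weighted Sobolev spaces in which an isoperimetric constraint, the budget, replaces a pointwise majorant for the state. Part of the budget can escape to infinite time, so the objective need not be weakly lower semicontinuous. For a coercive budget and convex extended velocity sets, we prove existence under a strict inequality between the value function and the gain, assumed finite, which escaping budget can produce. For systems controllable at infinity, this inequality is necessary and sufficient for stable solvability. If such a problem is time-invariant, exponentially discounted and has finite values, the gain is a power of the escaping budget and an exact relaxation formula holds. Under uniform controllability, we obtain tests on the asymptotics of the value function which give existence for all feasible budgets although lower semicontinuity fails. For equal discount rates, the test is the divergence of an integral, and it is best possible.

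**Keywords** Infinite horizon · Optimal control · Existence theorem · Weighted Sobolev spaces · Isoperimetric constraint · Concentration-compactness

## 1 Introduction

Existence theory for control problems on an unbounded interval goes back to the 1970s, see e.g. [2]. Balder's theorem [3] combines hypotheses on finite intervals with strong uniform integrability of the negative part of the running cost $r\widetilde\nu$. Dmitruk and Kuz'kina [4] used instead the condition

$$\limsup_{T\to\infty}\ \sup_{T'>T}\ \sup_{(x,u)\ \text{admissible}}\Big(-\int_T^{T'} r\big(t,x(t),u(t)\big)\widetilde\nu(t)\,dt\Big)\le 0, \tag{1}$$

and Besov [5] established this version in Balder's generality. Improper integral objectives are also treated in [6], and unbounded control sets in [7].

Lykina [1] worked in weighted Sobolev and Lebesgue spaces. She proved existence for control-affine systems with a state constraint $|x(t)|\le\beta(t)$, where $\beta\in L_p(\mathbb R^+,\nu)$. Since such a majorant can be artificial, she proposed to replace it by an isoperimetric constraint. Constraints of this type are studied in [8, 9] and, for linear-quadratic problems, in [10].

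The hypotheses of [1, 3–6] make the objective lower semicontinuous. With an isoperimetric constraint, both semicontinuity and existence can fail under all the remaining hypotheses of [1], as Sect. 5.1 shows. We are not aware of an existence theorem for nonlinear infinite horizon problems which covers this loss of semicontinuity, and the present paper provides one.

Let $V(d)$ be the optimal value for the budget $d$, and let $\Gamma(s)$ be the largest gain obtainable from a budget $s$ spent arbitrarily late. Under growth and convexity assumptions (Assumptions 2.1 and 2.2), our results are the following.

- If $\Gamma(d)<\infty$, a feasible problem is solvable provided that $V(d)<V(d-s)-\Gamma(s)$ whenever $0\le s\le d$ and $\Gamma(s)>0$. Under controllability at infinity, this condition characterizes stable solvability (Theorem 4.1). The theorem contains [1, Theorem 4.1] and, within our class of problems, existence under (1).
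- Let the problem also be time-invariant, controllable at infinity and of finite value, with discount rates $\rho$ in the objective and $\sigma$ in the budget. Then $\Gamma(s)=cs^{\rho/\sigma}$, where $c=\lim_{D\to\infty}-V(D)/D^{\rho/\sigma}$, and $V(d)$ is the minimum of an explicit relaxed functional (Theorem 4.2). No homogeneity of the data is assumed.
- If $c>0$, then semicontinuity and (1) fail for every budget above the minimal one. Under uniform controllability, every feasible budget nevertheless admits a solution if $V(D)+cD^{\rho/\sigma}$ is not too small (Theorem 4.3). For $\rho=\sigma$, the test is $\int^\infty|V(D)+cD|D^{-2}\,dD=\infty$, and it is sharp (Proposition 4.1).

Strict inequalities against a problem at infinity are the central idea of the concentration-compactness method of Lions [11]. The use of lower order terms to restore existence goes back to Brezis and Nirenberg [12]. Loss of budget by concentration is classical in static allocation problems [13]. Our arguments on finite intervals are standard, and we do not claim to weaken the local hypotheses of [3, 5].

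Section 2 states the problem and the assumptions. Section 3 determines the defect of lower semicontinuity, and Sect. 4 contains the existence theorems. Section 5 applies them to two models, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Definitions and Notations

We write $\mathbb R^+=[0,\infty[$ and $\xi^\pm=\max\{\pm\xi,0\}$. The letter $C$ denotes positive constants which may change from line to line.

**Definition 2.1** A *weight function* is a continuous positive function on $\mathbb R^+$, and a *density function* is an integrable weight function. The space $L_p^m(\mathbb R^+,\nu)$ consists of the measurable $u:\mathbb R^+\to\mathbb R^m$ with $\int_0^\infty|u|^p\nu\,dt<\infty$. The space $W_p^{1,n}(\mathbb R^+,\nu)$ consists of the locally absolutely continuous $x$ with $x,\dot x\in L_p^n(\mathbb R^+,\nu)$.

### 2.2 Infinite Horizon Optimal Control Problem

Fix $1<p<\infty$, a density function $\nu$, a weight function $\widetilde\nu$, a closed set $X\subset\mathbb R^n$ and $x_0\in X$. Let $M$ be a measurable multifunction with nonempty closed values $M(t)\subset X\times\mathbb R^m$. The functions $f$ (with values in $\mathbb R^n$), $r$ and $g\ge0$ are defined on $\mathbb R^+\times\mathbb R^n\times\mathbb R^m$. They are measurable in $t$ and continuous in $(\xi,v)$.

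**Definition 2.2** An *arc* on a closed interval $I\subset\mathbb R^+$ is a pair $w=(x,u)$, with $x$ locally absolutely continuous and $u$ measurable, such that

$$\dot x(t)=f\big(t,x(t),u(t)\big),\qquad \big(x(t),u(t)\big)\in M(t)\quad\text{a.e. on } I, \tag{2}$$

and whose *budget* $G_I(w):=\int_I g(t,x,u)\nu\,dt$ is finite. Its *cost* is

$$J_{[S,T]}(w):=\int_S^T r(t,x,u)\widetilde\nu\,dt,\qquad J_{[S,\infty[}(w):=\liminf_{T\to\infty}J_{[S,T]}(w). \tag{3}$$

A *process* is an arc on $\mathbb R^+$ with $x(0)=x_0$. For processes we omit the index $\mathbb R^+$.

The problem $(P_d)$ is

$$J(w)\to\min!\qquad w\in\mathcal A_d:=\{w\ \text{process}\mid G(w)\le d\}. \tag{4}$$

Its value is denoted by $V(d)$, with $\inf\emptyset=\infty$. The problem is *feasible* if $V(d)<\infty$, and *solvable* if $V(d)$ is finite and attained.

It is *stationary* if $f,r,g,M$ do not depend on $t$, and $\widetilde\nu(t)=e^{-\rho t}$, $\nu(t)=e^{-\sigma t}$ with $\rho,\sigma>0$. We then put $\kappa:=\rho/\sigma$. Delaying an arc by $h$ multiplies its budget by $e^{-\sigma h}$ and its cost by $e^{-\rho h}$.

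**Assumption 2.1** *There is a constant $C_0$ such that*

$$|\xi|^p+|v|^p+|f(t,\xi,v)|^p\le C_0\big(1+g(t,\xi,v)\big),\qquad(\xi,v)\in M(t). \tag{5}$$

*For each $R>0$, there is a locally integrable $\alpha_R\ge0$ with $r(t,\xi,v)\widetilde\nu(t)\ge-\alpha_R(t)$ whenever $(\xi,v)\in M(t)$ and $|\xi|\le R$.*

**Assumption 2.2** *For all $(t,\xi)$, the following set is convex:*

$$\big\{(f(t,\xi,v),z_1,z_2)\mid(\xi,v)\in M(t),\ z_1\ge r(t,\xi,v),\ z_2\ge g(t,\xi,v)\big\}.$$

These two assumptions are in force throughout. The next two are used only where stated.

**Assumption 2.3** (Controllability at infinity) *The density $\nu$ is nonincreasing, and $\alpha_R\in L_1(\mathbb R^+)$ for all $R$. For every $\epsilon>0$, there is $\delta>0$ with the following property. If $S\ge1/\delta$, $\xi\in X$ and $\nu(S)|\xi|^p\le\delta$, then there is $R>S$ such that, for all $T\ge R$ and $\eta\in X$ with $|\eta|\ge R$ and $\nu(T)|\eta|^p\le\delta$, some arc on $[S,T]$ joins $\xi$ to $\eta$ with cost and budget at most $\epsilon$.*

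**Assumption 2.4** (Uniform controllability) *The problem is stationary, and $f(\xi_*,v_*)=0$ for some $(\xi_*,v_*)\in M$. There are $\tau,C_1>0$ such that any $\xi,\eta\in X$ are joined by an arc on $[0,\tau]$ with budget at most $C_1(1+|\xi|^p+|\eta|^p)$ and cost at most $C_1(1+|\xi|^p+|\eta|^p)^\kappa$.*

*Remark 2.1*

(a) By Assumption 2.1, $J_{[S,T]}$ is well defined in $]-\infty,\infty]$, and $\mathcal A_d$ is bounded in $W_p^{1,n}(\mathbb R^+,\nu)\times L_p^m(\mathbb R^+,\nu)$. If $r\widetilde\nu$ is integrable along $w$, then $J(w)$ is the Lebesgue integral used in [1].

(b) If $\nu$ is nonincreasing, the Sobolev inequality on $[t-1,t]$ and (5) give, along every process,

$$\nu(t)\big(1+|x(t)|^p\big)\le C\int_{t-1}^t(1+g)\nu\,dt'\to0,\qquad t\to\infty. \tag{6}$$

(c) In the stationary case, $\alpha_R$ can be taken as a multiple of $e^{-\rho t}$. Assumption 2.4 then implies Assumption 2.3: steer to $\xi_*$ on $[S,S+\tau]$, rest there, and steer to $\eta$ on $[T-\tau,T]$. The budget is $O(e^{-\sigma S}+\delta)$, and the cost is at most $C(e^{-\sigma S}+\delta)^\kappa$.

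(d) Assumption 2.4 holds for stationary controllable linear systems with $M=\mathbb R^n\times\mathbb R^m$, provided that $g\le C(1+|\xi|+|v|)^p$ and $r\le C(1+|\xi|+|v|)^{p\kappa}$.

**Definition 2.3** A process $w$ is a *local limit* of processes $w_N$ if $x_N\to x$ uniformly on bounded intervals and, for all $T$,

$$J_{[0,T]}(w)\le\liminf_{N\to\infty}J_{[0,T]}(w_N),\qquad G_{[0,T]}(w)\le\liminf_{N\to\infty}G_{[0,T]}(w_N). \tag{7}$$

The problem $(P_d)$ is *stably solvable* if it is solvable, $V(d+0)=V(d)$, and every local limit of processes with $\limsup G(w_N)\le d$ and $\limsup J(w_N)\le V(d)$ is optimal.

Stable solvability is a form of well-posedness in the sense of Levitin and Polyak [14].

## 3 Lower Semicontinuity Result

**Definition 3.1** Let $s\ge0$ and $\delta>0$. An arc $w$ on $[T,\infty[$ is an *$(s,\delta)$-tail* if

$$T\ge1/\delta,\qquad\nu(T)|x(T)|^p\le\delta,\qquad G_{[T,\infty[}(w)\le s+\delta.$$

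The *gain at infinity* is

$$\Gamma(s):=\lim_{\delta\downarrow0}\Gamma(s,\delta),\qquad\Gamma(s,\delta):=\sup\big(\{0\}\cup\{-J_{[T,\infty[}(w)\mid w\ \text{is an }(s,\delta)\text{-tail}\}\big). \tag{8}$$

We define $\Gamma_d\le\Gamma$ in the same way, using only restrictions of processes from $\mathcal A_d$. Both functions are nondecreasing.

We begin with a version of the classical lower closure theorem, cf. [15].

**Lemma 3.1** *Every sequence of processes with bounded budgets has a subsequence with a local limit.*

*Proof* We use the fundamental theorem on Young measures, see [15] and [16, Chap. 8]. If $z_N$ is bounded in $L_1(0,T)$ for all $T$, then a subsequence generates probability measures $\pi_t$ such that

$$\liminf_{N\to\infty}\int_0^T\phi(t,z_N)\,dt\ge\int_0^T\!\!\int\phi(t,\cdot)\,d\pi_t\,dt$$

for every Carathéodory function $\phi$ for which the functions $\phi(\cdot,z_N)^-$ are uniformly integrable on $[0,T]$. Components of $z_N$ which converge in measure have Dirac marginals.

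By (5), the sequences $x_N,\dot x_N,u_N$ are bounded in $L_p(0,T)$. After passing to a subsequence, $x_N\to x$ locally uniformly and $(x_N,u_N)$ generates $\pi_t=\delta_{x(t)}\otimes\theta_t$. The choice $\phi=\operatorname{dist}(\cdot,M(t))$ shows that $\pi_t$ is concentrated on $M(t)$.

Let $\bar f,\bar r,\bar g$ be the means of $f,r,g$ with respect to $\pi_t$. The choices $\phi=\pm f_i$ give $\dot x=\bar f$ a.e. The choices $\phi=r\widetilde\nu$ and $\phi=g\nu$ give (7), with $\bar r,\bar g$ as the integrands on the left.

The mean of an integrable random vector with values in a convex subset of a Euclidean space lies in that set. We apply this to the set in Assumption 2.2, deleting the coordinate $z_1$ where $\bar r(t)=\infty$. Thus, for a.e. $t$, there is $v$ with $(x(t),v)\in M(t)$ and

$$f(t,x(t),v)=\bar f(t),\qquad r(t,x(t),v)\le\bar r(t),\qquad g(t,x(t),v)\le\bar g(t).$$

A measurable selection $u(t)$ of these $v$ yields the local limit. □

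**Theorem 3.1** *Let $w$ be a local limit of processes $w_N$ with $\limsup G(w_N)\le d$. Then $s:=d-G(w)\ge0$. If $\Gamma(s)<\infty$, then $J(w)>-\infty$ and*

$$\liminf_{N\to\infty}J(w_N)\ge J(w)-\Gamma(s). \tag{9}$$

*If all $w_N$ belong to $\mathcal A_d$, the same holds with $\Gamma_d$ in place of $\Gamma$.*

*Proof* The inequality $s\ge0$ follows from (7). Fix $\delta$ with $\Gamma(s,\delta)<\infty$. Since $\nu|x|^p$ is integrable, there are arbitrarily large $T\ge1/\delta$ with $\nu(T)|x(T)|^p<\delta$ and $G_{[T,\infty[}(w)<\delta$. For such $T$, the restriction of $w$ to $[T,\infty[$ is an $(s,\delta)$-tail, so $J(w)>-\infty$. Moreover,

$$\limsup_{N\to\infty}G_{[T,\infty[}(w_N)\le d-G_{[0,T]}(w)<s+\delta.$$

Hence the restriction of $w_N$ is also an $(s,\delta)$-tail for large $N$. By (7),

$$\liminf_{N\to\infty}J(w_N)\ge J_{[0,T]}(w)-\Gamma(s,\delta).$$

Let $T\to\infty$ along the chosen times, and then let $\delta\to0$. The proof for $\Gamma_d$ is identical. □

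Under controllability, the loss allowed by (9) is realized at every process of finite cost.

**Lemma 3.2** *Let Assumption 2.3 hold, and let $w$ be a process with finite cost. For $s\ge0$, $\gamma<\Gamma(s)$ and $\epsilon>0$, there is a process $w'$ which coincides with $w$ on $[0,1/\epsilon]$ and satisfies*

$$G(w')\le G(w)+s+\epsilon,\qquad J(w')\le J(w)-\gamma+\epsilon.$$

*Consequently, if $V(d')<\infty$, $j\in\mathbb N$ and $d'+js<d''$, then*

$$V(d'')\le V(d')-j\,\Gamma(s). \tag{10}$$

*Proof* For $\gamma\le0$, take $w'=w$. Let $\gamma>0$, and take $\delta$ from Assumption 2.3 for $\epsilon/4$. By (3) and (6), there is $S\ge\max\{1/\delta,1/\epsilon\}$ with

$$\nu(S)|x(S)|^p\le\delta,\qquad J_{[0,S]}(w)\le J(w)+\epsilon/4.$$

Let $R$ correspond to $(S,x(S))$. Choose $\delta'\le\min\{\delta,\epsilon/4,1/R\}$ so small that $\nu(1/\delta')R^p\le\delta$ and $\int_{1/\delta'}^\infty\alpha_R\,dt<\min\{\gamma,\epsilon/4\}$.

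There is an $(s,\delta')$-tail $\hat w$, defined on some $[T_0,\infty[$, with cost less than $-\gamma$. By the choice of $\delta'$, it cannot stay in the ball $|\xi|<R$. Let $T\ge T_0$ be the first time with $|\hat x(T)|\ge R$. Either $T=T_0$ or $|\hat x(T)|=R$. In both cases,

$$\nu(T)|\hat x(T)|^p\le\delta,\qquad J_{[T,\infty[}(\hat w)\le-\gamma+\epsilon/4.$$

Let $w'$ follow $w$ on $[0,S]$, the arc of Assumption 2.3 from $x(S)$ to $\hat x(T)$ on $[S,T]$, and $\hat w$ afterwards. It has the required properties.

This proves (10) for $j=1$, the case $V(d')=-\infty$ being trivial. The general case follows by dividing $[d',d'']$ into $j$ equal parts. □

## 4 Existence Theorems

### 4.1 General Problems

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and let $(P_d)$ be feasible.*

(a) *Suppose that $\Gamma(d)<\infty$ and*

$$V(d)<V(d-s)-\Gamma(s)\quad\text{for all } s\in[0,d]\ \text{with }\Gamma(s)>0. \tag{11}$$

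*Then $(P_d)$ is solvable. The same is true if both hypotheses hold with $\Gamma_d$ in place of $\Gamma$.*

(b) *Suppose that $\Gamma(d)<\infty$ and that Assumption 2.3 holds. Then*

$$V(d+0)=\min_{w\in\mathcal A_d}\big\{J(w)-\Gamma(d-G(w))\big\}>-\infty, \tag{12}$$

*and (11) is necessary and sufficient for stable solvability of $(P_d)$.*

*Proof* **Step 1: sufficiency.** Let $w$ be a local limit of processes with $\limsup G(w_N)\le d$ and $\limsup J(w_N)\le V(d)$, and put $s=d-G(w)$. Theorem 3.1 gives $J(w)>-\infty$ and

$$V(d)\ge\liminf_{N\to\infty}J(w_N)\ge J(w)-\Gamma(s)\ge V(d-s)-\Gamma(s).$$

Thus (11) forces $\Gamma(s)=0$. Hence $w$ is optimal and $\liminf J(w_N)=V(d)$.

By Lemma 3.1, this applies to a subsequence of any minimizing sequence in $\mathcal A_d$. For such a sequence, $\Gamma_d$ may be used instead of $\Gamma$, which proves (a). Applying it to $w_N\in\mathcal A_{d+1/N}$ with $J(w_N)\to V(d+0)$ gives $V(d+0)=V(d)$. So (11) implies stable solvability.

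**Step 2: proof of (12).** A local limit $w$ of a subsequence of the last sequence satisfies, by Theorem 3.1,

$$V(d+0)\ge J(w)-\Gamma(d-G(w))>-\infty.$$

Conversely, let $w\in\mathcal A_d$ be arbitrary with $J(w)<\infty$. Then (10), with $d'=G(w)$ and $d''\downarrow d$, gives $V(d+0)\le J(w)-\Gamma(d-G(w))$.

**Step 3: necessity.** Suppose that $(P_d)$ is stably solvable and that (11) fails at $s$. Then $\Gamma(s)>0$ and $V(d-s)\le V(d)+\Gamma(s)<\infty$. By (10),

$$V(d)=V(d+0)\le V(d-s)-\Gamma(s)<V(d-s).$$

Take a minimizing sequence for $(P_{d-s})$ and apply Lemma 3.2 to its $N$th term, with $\epsilon=1/N$ and $\gamma=\Gamma(s)-1/N$. We obtain processes $w_N$ with

$$G(w_N)\le d+1/N,\qquad G_{[0,N]}(w_N)\le d-s,\qquad\limsup_{N\to\infty}J(w_N)\le V(d).$$

A local limit of a subsequence lies in $\mathcal A_{d-s}$, so it is not optimal for $(P_d)$. This is a contradiction. □

*Remark 4.1* Take $g=|\xi|^p$, $M(t)=\{|\xi|\le\beta(t)\}\times U$ and $d=\int_0^\infty\beta^p\nu\,dt$. The hypotheses of [1, Theorem 4.1] imply Assumptions 2.1 and 2.2. (The integrand there is continuous in $\xi$ and convex in $v$, hence jointly continuous in $(\xi,v)$.) They also bound $|r|\widetilde\nu$ by a fixed integrable function, so $\Gamma\equiv0$ and (11) is void. Likewise, (1) on $\mathcal A_d$ gives $\Gamma_d\equiv0$. If the majorant $\beta$ is deleted, the growth condition of [1] still gives $\Gamma(s)\le Cs$.

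### 4.2 Stationary Problems

**Theorem 4.2** *Let the problem be stationary and satisfy Assumptions 2.1–2.3. Suppose that $V(d')<\infty$ and $V(d'')>-\infty$ for some $d'<d''$.*

(a) *The limit*

$$c:=\lim_{D\to\infty}\frac{-V(D)}{D^\kappa} \tag{13}$$

*exists in $[0,\infty[$, and $\Gamma(s)=cs^\kappa$ for all $s\ge0$. If $\rho<\sigma$, then $c=0$.*

(b) *Every feasible problem $(P_d)$ has the finite value*

$$V(d)=\min_{w\in\mathcal A_d}\big\{J(w)-c\,(d-G(w))^\kappa\big\}. \tag{14}$$

(c) *If $c=0$, every feasible $(P_d)$ is solvable. If $c>0$, a feasible $(P_d)$ is solvable if and only if some minimizer in (14) satisfies $G(w)=d$. In the case $c>0$, the functional $J$ is not weakly sequentially lower semicontinuous on $\mathcal A_d$ at any $w$ with $G(w)<d$ and $J(w)<\infty$.*

*Proof* **Step 1: scaling.** Let $h\in\mathbb R$ and $\lambda=e^{-\sigma h}$. For small $\delta$, the shift by $h$ maps $(s,\delta)$-tails to $(\lambda s,\delta')$-tails, where $\delta'\to0$ as $\delta\to0$. It multiplies costs by $\lambda^\kappa$. Hence $\Gamma(\lambda s)\ge\lambda^\kappa\Gamma(s)$, and the opposite shift gives equality.

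Put $c:=\Gamma(1)$ for the moment. By (10), with $s=(d''-d')/(2j)$,

$$c\,j^{1-\kappa}\Big(\frac{d''-d'}{2}\Big)^\kappa\le V(d')-V(d'')<\infty,\qquad j\in\mathbb N.$$

Thus $c<\infty$, and $c=0$ if $\kappa<1$. Monotonicity gives $\Gamma(0)=0$.

**Step 2: proof of (14).** Let $w\in\mathcal A_d$ and $J(w)<\infty$. Then $V(d)\le J(w)-c(d-G(w))^\kappa$. This is trivial if $G(w)=d$. Otherwise it follows from (10) on letting $s\uparrow d-G(w)$. Together with (12) and $V(d+0)\le V(d)$, this proves (b).

**Step 3: proof of (13).** Inserting a fixed process of finite cost in (14) gives $\liminf_{D\to\infty}-V(D)/D^\kappa\ge c$. Conversely, delay any $w\in\mathcal A_D$ by $\sigma^{-1}\ln D$. For fixed $\delta$ and large $D$, the result is a $(1,\delta)$-tail with cost $D^{-\kappa}J(w)$. Hence $-V(D)/D^\kappa\le\Gamma(1,\delta)$, and (13) follows.

**Step 4: proof of (c).** A minimizer in (14) is optimal if $c=0$ or $G(w)=d$. Conversely, an optimal $w$ satisfies $J(w)\le J(w)-c(d-G(w))^\kappa$. If $c>0$, it therefore has $G(w)=d$ and minimizes (14).

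Finally, let $c>0$, $G(w)<d$ and $J(w)<\infty$, and put $s=(d-G(w))/2$. For large $N$, Lemma 3.2 gives $w_N\in\mathcal A_d$ which equal $w$ on $[0,N]$ and satisfy $\limsup J(w_N)\le J(w)-cs^\kappa$. This sequence is bounded in the weighted spaces, so it converges weakly to $w$. □

The sequence in Step 4 has $w$ as a local limit. By Theorem 3.1, condition (1) therefore fails on $\mathcal A_d$. The next theorem gives existence in this situation. It is stated in terms of the remainder

$$\Phi(D):=V(D)+cD^\kappa=o(D^\kappa).$$

**Theorem 4.3** *Let the hypotheses of Theorem 4.2 and Assumption 2.4 hold, and let $c>0$. Every feasible problem $(P_d)$ is solvable in each of the following cases:*

(i) *$\rho=\sigma$ and*

$$\int^\infty\frac{|\Phi(D)|}{D^2}\,dD=\infty; \tag{15}$$

(ii) *$\rho>\sigma$, and there is no $\gamma>0$ with $\Phi(D)=O(D^{\kappa-\gamma})$ as $D\to\infty$.*

*Proof* Suppose that a feasible $(P_d)$ is not solvable. By Theorem 4.2, there is a process $w$ with $s:=d-G(w)>0$ and $V(d)=J(w)-cs^\kappa$. Put

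$$s_T:=G_{[T,\infty[}(w),\qquad\varepsilon_T:=e^{-\sigma T}\big(1+|x(T)|^p\big).$$

Both are continuous in $T$ and tend to zero, and $\varepsilon_T$ is integrable by (5). All estimates below are for large $T$.

**Step 1: two comparisons.** The infimum of the cost of arcs on $[t,\infty[$ which start at $x_0$ and have budget at most $z$ is

$$V_t(z):=e^{-\rho t}V(e^{\sigma t}z)=-cz^\kappa+e^{-\rho t}\Phi(e^{\sigma t}z).$$

By Assumption 2.4, there are an arc from $x_0$ to $x(T)$ on $[T-\tau,T]$ and an arc from $x(T)$ to $x_0$ on $[T,T+\tau]$. Each has budget at most $K\varepsilon_T$ and cost at most $K\varepsilon_T^\kappa$, where $K$ does not depend on $T$.

Placing the first arc before the tail of $w$ gives

$$V_{T-\tau}(s_T+K\varepsilon_T)\le K\varepsilon_T^\kappa+J_{[T,\infty[}(w).$$

Next, follow $w$ up to time $T$, use the second arc, and continue with budget at most $z_T:=s+s_T-K\varepsilon_T$. This yields elements of $\mathcal A_d$, so

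$$J(w)-cs^\kappa\le J_{[0,T]}(w)+K\varepsilon_T^\kappa+V_{T+\tau}(z_T).$$

Combining the two inequalities, we obtain

$$V_{T-\tau}(s_T+K\varepsilon_T)-V_{T+\tau}(z_T)\le cs^\kappa+2K\varepsilon_T^\kappa. \tag{16}$$

**Step 2: the case $\kappa=1$.** By (14), $\Phi(D)=\min_{\mathcal A_D}(J+cG)$, so $\Phi$ is nonincreasing. Put $\psi(t):=-e^{-\sigma t}\Phi(e^{\sigma t})$. Since $s_T+K\varepsilon_T\le s/4$ and $z_T\ge s/2$, inequality (16) implies

$$\frac s2\,\psi(T+h_1)-\frac s4\,\psi(T+h_2)\le2K(1+c)\,\varepsilon_T,$$

where $h_1=\tau+\sigma^{-1}\ln(s/2)$ and $h_2=-\tau+\sigma^{-1}\ln(s/4)$.

We integrate over $[T_0,T_1]$. The function $\psi$ tends to zero, so the shifts $h_1,h_2$ change its integral by an amount bounded independently of $T_1$. Hence $\frac s4\int_{T_0}^{T_1}\psi\,dt$ is bounded above as $T_1\to\infty$. Also $\psi^-(t)\le Ce^{-\sigma t}$, because $\Phi$ is nonincreasing. Thus $|\psi|$ is integrable at infinity. The substitution $D=e^{\sigma t}$ shows that (15) fails.

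**Step 3: the case $\kappa>1$.** By (13) and monotonicity, $V(D)\ge-C(1+D)^\kappa$ for all $D\ge0$. Since $e^{-\sigma T}\le\varepsilon_T$, it follows that

$$V_{T-\tau}(s_T+K\varepsilon_T)\ge-C(s_T+\varepsilon_T)^\kappa.$$

Put $D_T:=e^{\sigma(T+\tau)}z_T$. By convexity, $z_T^\kappa\ge s^\kappa+\kappa s^{\kappa-1}(s_T-K\varepsilon_T)$. Therefore (16) yields

$$\kappa cs^{\kappa-1}(s_T-K\varepsilon_T)-z_T^\kappa\,\frac{\Phi(D_T)}{D_T^\kappa}\le C(s_T+\varepsilon_T)^\kappa=o(s_T+\varepsilon_T).$$

Inserting $w$ in (14) for large budgets $D$ gives $\Phi(D)\le CD^{\kappa-1}$. Hence $\Phi(D_T)^+D_T^{-\kappa}\le C\varepsilon_T$. As $z_T\to s$, we conclude that

$$s_T+|\Phi(D_T)|\,D_T^{-\kappa}\le C\varepsilon_T. \tag{17}$$

Let $\zeta(T):=\int_T^\infty(1+g)\nu\,dt$, taken along $w$. By (17) and (5),

$$\zeta(T)\le C\varepsilon_T\le-C'\dot\zeta(T)\quad\text{a.e.},$$

so $\zeta$ decays exponentially. By (6), so does $\varepsilon_T$. Now $D_T$ is comparable to $e^{\sigma T}$, and by continuity it takes all large values. Thus (17) gives $\Phi(D)=O(D^{\kappa-\gamma})$ for some $\gamma>0$, contrary to (ii). □

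No lower bound for $|\Phi|$ of the following convergent type can replace (15).

**Proposition 4.1** *Let $\omega:\mathbb R^+\to\mathbb R^+$ be nonincreasing and integrable. There is a scalar problem with $p=\rho=\sigma=2$ and $c=1$, satisfying Assumptions 2.1–2.4 and having finite values for large budgets, such that $|\Phi(D)|\ge D\,\omega(\ln D)$ for large $D$ and some feasible $(P_d)$ is not solvable.*

*Proof* **Step 1: the data.** Enlarging $\omega$, we may assume that it is continuous and $\omega(t)\ge(1+t)^{-2}$. We then replace it by the solution of $\dot\omega_1=\omega-\omega_1$, $\omega_1(0)=\omega(0)$, which is an integrable majorant, and extend this by a constant to $t<0$. So we may assume $\omega\in C^1(\mathbb R)$ and $-\omega\le\dot\omega\le0$.

The function $\bar x(t):=-e^t\sqrt{\omega(t/2)}$ is a diffeomorphism of $\mathbb R$ onto $]-\infty,0[$. Define $F(\bar x(t)):=\dot{\bar x}(t)$, and $F:=0$ on $\mathbb R^+$. Then $F$ is continuous, and $\frac34|\xi|\le|F(\xi)|\le|\xi|$ for $\xi<0$. Let $\phi(\xi):=3\xi^2\omega(\ln\xi)$ for $\xi>0$, and $\phi(\xi):=0$ otherwise. We take $M=\mathbb R^2$, $f=v$, $x_0=\bar x(0)$ and

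$$g=\xi^2+\big((|v|-2|\xi|)^+\big)^2,\qquad r=-\xi^2-\phi(\xi)+K\xi^-|v-F(\xi)|,$$

where $K>0$ is chosen below. Assumptions 2.1, 2.2 and 2.4 hold, the last one with straight lines as connecting arcs.

**Step 2: the remainder.** Consider separately the times with $x(t)\ge e^{t/2}$ and those with $x(t)<e^{t/2}$. Since $\omega(0)e^{-T}\le\omega(T/2)$, every arc on $[T,\infty[$ satisfies

$$\int_T^\infty e^{-2t}\phi(x)\,dt\le3\big(G_{[T,\infty[}(w)+1\big)\,\omega(T/2). \tag{18}$$

Hence $V>-\infty$ and $c\le1$.

Now move linearly from $x_0$ to $e^2$ on $[0,1]$, let $x(t)=e^{2t}$ on $[1,T]$, and keep $x$ constant afterwards. This process has budget $D=e^{2T}+\mathrm{const}$ and satisfies $J+G\le C-\frac32e^{2T}\omega(2T)$. Thus $V(D)+D\le-D\,\omega(\ln D)$ for large $D$. In particular, $c=1$.

**Step 3: nonexistence.** The process $\bar w=(\bar x,\dot{\bar x})$ satisfies $(J+G)(\bar w)=0$. Put $d:=G(\bar w)+1$, which does not depend on $K$. Let $w\in\mathcal A_d$. As long as $x<0$, we write $x(t)=\bar x(\theta(t))$, so that $u=F(x)\dot\theta$ and $\theta(0)=0$.

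If $x$ never vanishes, then $(J+G)(w)\ge0$, with equality only if $\dot\theta=1$ a.e., that is, $w=\bar w$.

Otherwise, let $T$ be the first zero of $x$. Then $\theta(t)\to-\infty$ as $t\uparrow T$. So there is a subinterval of $[0,T[$ on which $\theta(t)-t$ passes from $0$ to $-1$ within $[-1,0]$. On this subinterval,

$$e^{-2t}x^-|u-F(x)|\ge\tfrac34e^{2(\theta-t)}\omega(\theta/2)\,|\dot\theta-1|\ge\tfrac34e^{-2}\omega(T/2)\,|\dot\theta-1|.$$

Together with (18), this gives

$$(J+G)(w)\ge\big(\tfrac34e^{-2}K-3(d+1)\big)\,\omega(T/2),$$

which is positive for large $K$. Hence $\bar w$ is the only minimizer in (14). Since $G(\bar w)<d$, Theorem 4.2(c) shows that $(P_d)$ is not solvable. □

## 5 Applications

### 5.1 A Resource Allocation Model

We minimize

$$\int_0^\infty e^{-\rho t}\big(x^q(u-1)+ku\big)\,dt \tag{19}$$

subject to

$$\dot x=xu,\qquad x(0)=1,\qquad0\le u\le1,\qquad\int_0^\infty e^{-\sigma t}x^p\,dt\le d. \tag{20}$$

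Here $0<\rho<q$, $0<\sigma<p$, $k\in\mathbb R$ and $X=[1,\infty[$. We assume $d>1/\sigma$, which is the budget of $u\equiv0$. For $q=1$ and $k=0$, this is the model of [17] and [1, Sect. 5], with the pointwise state constraint replaced by a budget. Put $a:=\sigma/p$ and $b:=1-a$.

**Proposition 5.1**

(a) *If $q<p\kappa$, the problem is solvable.*

(b) *If $q>p\kappa$, or if $q=p\kappa$ and $\rho<\sigma$, its value is $-\infty$.*

(c) *If $q=p\kappa$ and $\rho\ge\sigma$, then $c=(\sigma b)^\kappa/\rho>0$, so $J$ is not weakly lower semicontinuous on $\mathcal A_d$. The problem is solvable if and only if $\rho>\sigma$ or $k\le0$.*

*Proof* Assumptions 2.1 and 2.2 are clear. To verify Assumption 2.3, let $\delta\le1$ and $R>\max\{\xi,S/b\}$. Use $u=0$, followed by $u=1$ during the last $\ln(\eta/\xi)$ time units. This is possible because $\ln(\eta/\xi)\le aT\le T-S$. The budget is at most $\delta/(pa)+\delta/(pb)$, and the cost is at most $|k|e^{-\rho S}/\rho$.

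Put $y=e^{-at}x$. Then $\dot y=(u-a)y$, and the budget is $\int y^p\,dt$. Since $x$ is nondecreasing,

$$e^{-\sigma t}\le y(t)^p\le\sigma\,G_{[t,\infty[}(w). \tag{21}$$

Also $e^{-\rho t}x^q=e^{a(q-p\kappa)t}y^q$. For $q<p\kappa$, this gives $\Gamma\equiv0$, and Theorem 4.1 proves (a).

A *peak* of height $H\ge y(T)$ is the arc on $[T,\infty[$ with $u=1$ until the time $T_1$ at which $y=H$, and $u=0$ afterwards. Its budget and cost are, respectively,

$$\frac{H^p}{\sigma b}-\frac{y(T)^p}{pb}\qquad\text{and}\qquad-\frac{H^q}{\rho}\,e^{a(q-p\kappa)T_1}+O(e^{-\rho T}). \tag{22}$$

Take $x(T)=1$ and $H^p=\sigma bs$ with $s>0$. As $T\to\infty$, we find $\Gamma(s)=\infty$ if $q>p\kappa$, and $\Gamma(s)\ge(\sigma bs)^\kappa/\rho$ if $q=p\kappa$. Theorem 4.2(a) now proves (b).

Let $q=p\kappa\ge p$. By (21), the values are finite. Since $1-u=b-\dot y/y$, every arc on $[T,\infty[$ satisfies

$$J_{[T,\infty[}(w)=-b\int_T^\infty y^q\,dt-\frac{y(T)^q}{q}+k\int_T^\infty e^{-\rho t}u\,dt. \tag{23}$$

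Extend $y$ to $t<T$ by $y(T)e^{b(t-T)}$, and put $H=\max y$ and $z=\int_{\mathbb R}y^p\,dt$. The function $H^{q-p}y^p-y^q$ is nonnegative. Multiply it by $\dot y/(by)\le1$ before a maximum point of $y$, and by $-\dot y/(ay)\le1$ after that point. Integration gives

$$\int_{\mathbb R}y^q\,dt\le H^{q-p}z-\frac1{ab}\Big(\frac1p-\frac1q\Big)H^q\le\frac{(\sigma bz)^\kappa}{abq},$$

where the last step maximizes over $H$. For an $(s,\delta)$-tail, $z\le s+O(\delta)$. Since $aq=\rho$, (23) yields $\Gamma(s)\le(\sigma bs)^\kappa/\rho$. This determines $c$.

Let $\kappa>1$. Suppose that a minimizer $w$ in (14) has $s=d-G(w)>0$, and put $s_T=G_{[T,\infty[}(w)>0$. By (21), both $J_{[T,\infty[}(w)$ and $e^{-\rho T}$ are $O(s_T^\kappa)$. Replace the tail of $w$ by the peak with $H^p=\sigma b(s+s_T)$. By (22), the new process lies in $\mathcal A_d$, and for large $T$,

$$V(d)\le J(w)-c(s+s_T)^\kappa+O(s_T^\kappa)<J(w)-cs^\kappa.$$

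This contradicts (14), so the problem is solvable.

Let $\kappa=1$, so that $c=b$. By (23), the functional in (14) equals $k\int_0^\infty e^{-\rho t}u\,dt$ plus a constant. We apply Theorem 4.2(c) in three cases.

- If $k>0$, the only minimizer is $u\equiv0$. Its budget is less than $d$, so there is no solution.
- If $k=0$, the peak starting at $T=0$ with budget $d$ is optimal.
- If $k<0$, no process with $G(w)<d$ is a minimizer. Indeed, $u\equiv1$ has infinite budget, so $u<1$ on a set of positive measure. A small increase of $u$ on a bounded part of this set keeps $G\le d$ and lowers the functional. □

*Remark 5.1* Let $p=q=2$, $\rho=\sigma$ and $k>0$. By (23), the integrand may be replaced by $-b\xi^2+kv$. The data then satisfy all hypotheses of [1, Theorem 4.1] except the pointwise state constraint, and there is no solution. So that constraint cannot simply be exchanged for an isoperimetric one.

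### 5.2 A Perturbed Linear-Quadratic Problem

Consider the stationary problem with $p=2$, $\rho=\sigma$, $M=\mathbb R^n\times\mathbb R^m$ and

$$f=A\xi+Bv,\qquad g=|\xi|^2+|v|^2,\qquad r=r_0(\xi,v)+r_1(\xi).$$

We assume that $(A,B)$ is controllable, that $r_0$ is a quadratic form with $r_0(0,\cdot)$ positive definite, and that $r_1$ is continuous with $r_1(\xi)=o(|\xi|^2)$ as $|\xi|\to\infty$. Assumptions 2.1–2.4 hold, and $|J|\le C(1+G)$. The number $c=\Gamma(1)$ depends neither on $x_0$ nor on $r_1$. We assume $c>0$.

Let $J_0$ be the cost for $r_1=0$. If $r_1=0$ and $x_0=0$, homogeneity gives $V(D)=-cD$. So $c$ is the least number for which $J_0+cG\ge0$ on all processes from the origin.

We now use Willems' theorem on the maximal solution of the algebraic Riccati equation [18], for the controllable pair $(A-\frac\rho2I,B)$. It provides a symmetric matrix $P$, an invertible matrix $E$ and a matrix $F$ such that every process satisfies

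$$(J_0+cG)(w)=x_0^TPx_0+\int_0^\infty e^{-\rho t}|E(u-Fx)|^2\,dt. \tag{24}$$

Moreover, the infimum of (24) over all processes is $x_0^TPx_0$, and the eigenvalues of $A+BF$ have real parts at most $\rho/2$.

Some eigenvalue has real part exactly $\rho/2$. Otherwise, (24) would give $G\le C(J_0+cG)$ on processes from the origin, contrary to the minimality of $c$.

**Proposition 5.2** *Under these assumptions, the following holds.*

(a) *Let $r_1=0$. A feasible $(P_d)$ is unsolvable exactly when the feedback $u=Fx$ generates a process with budget less than $d$. This can happen only for $x_0$ in a proper subspace of $\mathbb R^n$.*

(b) *Let $r_1(\xi)\le-\alpha|\xi|^2/\ln|\xi|$ for large $|\xi|$, where $\alpha>0$. Then every feasible $(P_d)$ is solvable, for every $x_0$.*

*Proof* (a) Up to a constant, the functional in (14) is the convex functional (24). A minimizer with $G(w)<d$ is therefore a minimizer among all processes, so it satisfies $u=Fx$. Conversely, if this feedback generates a process in $\mathcal A_d$, that process is the only minimizer. Theorem 4.2(c) gives the equivalence. The feedback has finite budget only if $x_0$ lies in the spectral subspace of the eigenvalues with real part less than $\rho/2$.

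(b) Choose a solution $\bar x$ of $\dot x=(A+BF)x$ for which $e^{-\rho t/2}|\bar x(t)|$ stays between two positive constants. Let $\Lambda>0$, let $\lambda$ be large, and put $\ell=\Lambda\ln\lambda$. Steer $x_0$ to $\lambda\bar x(1)$ on $[0,1]$, follow $\lambda\bar x$ on $[1,\ell]$, steer to the origin on $[\ell,\ell+1]$, and rest there. By (24), and since $r_1$ is bounded above,

$$G\le C\lambda^2\ell,\qquad J+cG\le C\lambda^2-\frac{\lambda^2}{C}\int_1^\ell\frac{dt}{\ln\lambda+t},$$

with $C$ independent of $\lambda$ and $\Lambda$. The integral tends to $\ln(1+\Lambda)$ as $\lambda\to\infty$. Fixing $\Lambda$ large, we obtain $\Phi(C\Lambda\lambda^2\ln\lambda)\le-\lambda^2$ for large $\lambda$. Hence $|\Phi(D)|$ is at least a positive multiple of $D/\ln D$ for large $D$, and Theorem 4.3(i) applies. □

## 6 Conclusions

With an isoperimetric constraint in place of a pointwise majorant, existence is governed by the gain which escaping budget can produce. For systems controllable at infinity, and when this gain is finite, we have characterized stable solvability. For stationary problems of this kind with finite values, the gain is determined by the growth of the value function and the ratio of the two discount rates. This leads to existence results for objectives which are not weakly lower semicontinuous.

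The tests in Theorem 4.3 are sufficient conditions. Sharpness has been shown only for equal discount rates, in the sense of Proposition 4.1. Sharpness for $\rho>\sigma$, and the treatment of several constraints with different discount rates, remain open.
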